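\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\He}{He}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\heta}{\hat\eta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Fluctuations of roots of high derivatives]{A sharp lower bound on root fluctuations for high derivatives of polynomials with iid real roots}
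\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arizmendi, Campbell and Fujie described the $\ell$ roots that remain after a polynomial with $N$ iid real roots is differentiated $N-\ell$ times, for fixed $\ell$. We determine how concentrated these roots can be when $\ell$ is large, with no moment or tail assumption. If $t=\ell/N\le 1/2$ and the root law has no atom heavier than $1-t$, then the Kolmogorov distance from their empirical measure to any deterministic measure is, as $\ell\to\infty$, stochastically at least $c(t)|Z|/\sqrt{\ell}$. Here $Z$ is standard Gaussian and $c(t)=\arcsin(\sqrt t)/(\pi\sqrt t)$, which is optimal for every $t<1/2$. We match the rate by a Dvoretzky--Kiefer--Wolfowitz inequality, valid for every law on $\R$ and every $\ell\le N$. Finally, for a fixed non-degenerate law, a random shift of the roots beats the rate $\ell^{-1/2}$ along all sequences with $\ell\to\infty$ and $\ell/N\to0$ if and only if the law is in the Gaussian domain of attraction. These are also exactly the laws that attain the lower bound along all such sequences, when the distance is measured to the free convolution power.
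\end{abstract}

\maketitle

\section{Introduction}

This paper asks how close to deterministic the roots of a high derivative of a random real rooted polynomial can be. Let $X_1,\dots,X_N$ be independent copies of a random variable $X$ with law $\mu$ on $\R$, and for $1\le\ell\le N$ set
\[
p_N(x)=\prod_{j=1}^N(x-X_j),\qquad \partial_{\ell|N}p_N=\frac{\ell!}{N!}\,p_N^{(N-\ell)}.
\]
We write $\mu_{\ell,N}$ for the empirical measure of the $\ell$ roots of $\partial_{\ell|N}p_N$. The operator $\mathcal D_a$ dilates a measure, or the roots of a polynomial, by $a$. For fixed $\ell$ the following is known.

\begin{proposition}[Hoskins and Steinerberger \cite{HS}; Arizmendi, Campbell and Fujie \cite{ACF}]\label{prop:ACF}
Fix $\ell$ and let $N\to\infty$.
\begin{enumerate}
\item Suppose $\mu$ has mean $0$, variance $1$ and all moments. Subtract the sample mean from the roots of $\partial_{\ell|N}p_N$ and multiply them by $\sqrt N$. The resulting points are within $O_{\P}(N^{-1/2})$ of the roots of the Hermite polynomial $\He_\ell$.
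\item Suppose $\mu$ depends on $N$ and $X_1+\dots+X_N$ converges in distribution to a law $\mathfrak m$. Then $\mathcal D_N\partial_{\ell|N}p_N$ converges in distribution to a random Appell polynomial $A_\ell$ whose law depends only on $\mathfrak m$ and $\ell$.
\end{enumerate}
\end{proposition}

The Hermite limit is from \cite{HS}, and two moments suffice for it \cite{COR}. The fluctuations around it and part (2) are from \cite{ACF}. At the other end of the range, when $\ell/N\to t>0$, the measure $\mu_{\ell,N}$ converges weakly to the dilated free convolution power
\[
\mu^{(t)}:=\mathcal D_t\,\mu^{\boxplus 1/t};
\]
see \cite{Ste,HK,AGP,AFPU}, and \cite{OR,Jal} for iid complex roots in this regime. Campbell \cite{Cam} and Campbell and Jalowy \cite{CJ} obtained freely infinitely divisible laws as weak limits of the roots of Appell polynomials, which corresponds to taking $N\to\infty$ before $\ell\to\infty$. We know of no earlier bound of the correct order on the fluctuations of $\mu_{\ell,N}$, from above or below, that is uniform in $\mu$ and $N$.

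Proposition \ref{prop:ACF} displays two behaviors. In (1), a single random shift carries almost all of the randomness, while in (2) the shape of the configuration may stay random. We find the limits of both behaviors as $\ell$ grows.
\begin{enumerate}
\item If $\ell\le N/2$ and $\mu$ has no atom heavier than $1-\ell/N$, then $\mu_{\ell,N}$ fluctuates by at least order $\ell^{-1/2}$ in Kolmogorov distance. Theorem \ref{thm:lower} gives the optimal constant for each ratio $\ell/N<1/2$.
\item No law fluctuates on a larger scale. Theorem \ref{thm:upper} extends the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW,Mas} from $\ell=N$ to all $\ell\le N$, with a different optimal exponent. This makes quantitative the link with the Bercovici--Pata bijection observed in \cite{ACF}.
\item For a fixed non-degenerate $\mu$, a random shift beats the rate $\ell^{-1/2}$ throughout the range $1\ll\ell\ll N$ exactly when $\mu$ is in the Gaussian domain of attraction. See Theorem \ref{thm:gauss}.
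\end{enumerate}
Since we assume no moments, we work with subordination in place of cumulants.

\subsection{Notation and background}
Throughout, $k=N-\ell$, $t=\ell/N$, $Z$ is a standard Gaussian variable, and $\Rightarrow$ is convergence in distribution. The letter $C$ denotes absolute constants unless we say otherwise. We put
\[
\eta=N\mu,\qquad \heta=\sum_{j=1}^N\delta_{X_j},\qquad \xi=\heta-\eta .
\]
The letter $\zeta$ denotes a positive measure of mass $N$ on $\R$, and $\zeta^{(t)}:=(\zeta/N)^{(t)}$. For $z$ in the upper half-plane $\CC^+$ and a finite measure $\rho$, let
\[
\theta_z(y)=\arg(z-y)\in(0,\pi),\qquad H_\rho(z)=\int\theta_z\,\dd\rho,\qquad G_\rho(z)=\int\frac{\dd\rho(y)}{z-y}.
\]
The function $H_\rho/\pi$ is the Poisson integral of $x\mapsto\rho((x,\infty))$. Hence the Kolmogorov distance between probability measures satisfies
\begin{equation}\label{eq:dK}
\dK(\rho,\rho'):=\sup_{x\in\R}\big|\rho((x,\infty))-\rho'((x,\infty))\big|=\frac1\pi\sup_{z\in\CC^+}|H_\rho(z)-H_{\rho'}(z)|.
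\end{equation}
We use subordination for free convolution powers in the following rescaled form.

\begin{lemma}[Belinschi and Bercovici \cite{BB}]\label{lem:sub}
For $1\le\ell<N$ there is an analytic map $\omega_\zeta:\CC^+\to\CC^+$ such that
\[
\ell\, G_{\zeta^{(t)}}(z)=G_\zeta(\omega_\zeta(z))=\frac{k}{\omega_\zeta(z)-z}.
\]
In particular, $\Im\omega_\zeta(z)>\Im z$.
\end{lemma}

We also need two standard inequalities for empirical processes.

\begin{lemma}[See {\cite[Theorems 2.6.7 and 2.14.1]{VW}} and \cite{Bou}]\label{lem:emp}
Let $\mathcal F$ be a countable VC-subgraph class of real functions with $|f|\le F$ for all $f\in\mathcal F$, and let $Y=\sup_{f\in\mathcal F}|\int f\,\dd\xi|$. Then $\E Y\le C(\int F^2\,\dd\eta)^{1/2}$, where $C$ depends only on the VC index. If each $f\in\mathcal F$ takes values in an interval of length one and has $\int f^2\,\dd\eta\le L$, then for $s\ge0$,
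\[
\P\Big(Y>\E Y+s\sqrt{L+2\E Y}+s^2/6\Big)\le e^{-s^2/2}.
\]
\end{lemma}

We apply this lemma to subfamilies of three explicit finite-parameter families. Each is built from semialgebraic functions and $\arg$. It is therefore definable in the o-minimal structure $\R_{\mathrm{an}}$, and so has finite VC index by \cite{Las}. This makes the constant absolute. Continuity in the parameters reduces each of our suprema to a countable one.

\section{Main results}

\subsection{The lower bound}
Define
\[
c(t)=\frac{\arcsin\sqrt t}{\pi\sqrt t}\ge\frac1\pi,\qquad c(0)=\frac1\pi .
\]

\begin{theorem}\label{thm:lower}
Let $1\le\ell\le N/2$, and let $\mu$ be a probability measure on $\R$ with no atom of mass greater than $1-t$. For every deterministic probability measure $\rho$ on $\R$ and every $s\ge0$,
\begin{equation}\label{eq:lower}
\P\Big(\sqrt\ell\,\dK(\mu_{\ell,N},\rho)\le c(t)\,s\Big)\le\P(|Z|\le s)+C\ell^{-1/8}.
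\end{equation}
The constant is attained: if $\mu=\frac12(\delta_{-1}+\delta_1)$, $\ell\to\infty$ and $t\to t_0\in[0,\frac12)$, then
\begin{equation}\label{eq:rad}
\sqrt\ell\,\dK(\mu_{\ell,N},\mu^{(t)})\Rightarrow c(t_0)|Z|.
\end{equation}
\end{theorem}

\begin{remark}
Both $\mu$ and $\rho$ may depend on $\ell$ and $N$. Some restriction on atoms is needed, as $\mu=\delta_0$ shows. Ours holds for every fixed non-degenerate $\mu$ once $t$ is small.
\end{remark}

\subsection{A matching upper bound}
The rate in Theorem \ref{thm:lower} is achieved by every law.

\begin{theorem}\label{thm:upper}
For every probability measure $\mu$ on $\R$, all $1\le\ell\le N$ and all $s\ge0$,
\begin{equation}\label{eq:upper}
\P\left(\dK(\mu_{\ell,N},\mu^{(t)})>\frac{s+C}{\sqrt\ell}+\frac{Cs^2}{\ell}\right)\le2e^{-s^2/2}.
\end{equation}
\end{theorem}

For comparison, passing the classical bound $\dK(\heta/N,\mu)=O_\P(N^{-1/2})$ through interlacing gives only $O_\P(\sqrt N/\ell)$, which says nothing when $\ell\le\sqrt N$. For $\ell=N$, Massart's inequality \cite{Mas} has the tail $2e^{-2s^2}$. The Bernoulli example of \cite{ACF} shows that the weaker exponent in \eqref{eq:upper} is necessary.

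\begin{example}
Fix $\beta\in(0,1)$, take $\mu=(1-\beta t)\delta_0+\beta t\delta_1$, and let $\ell\to\infty$ and $t\to0$. Then $p_N=x^{N-K}(x-1)^K$ with $(K-\beta\ell)/\sqrt\ell\Rightarrow\sqrt\beta Z$. When $K<\ell$, the origin is a root of $\partial_{\ell|N}p_N$ of multiplicity $\ell-K$, and the other roots are positive. So $\mu_{\ell,N}((0,\infty))=K/\ell$, and for any deterministic measures $\rho$,
\[
\liminf\P\big(\sqrt\ell\,\dK(\mu_{\ell,N},\rho)>s\big)\ge\P(\sqrt\beta\,|Z|>s).
\]
Taking $\beta$ close to $1$ and $s$ large, we see that the right side of \eqref{eq:upper} cannot be replaced by $Ce^{-as^2}$ for any $a>1/2$.
\end{example}

Let $\Lambda$ denote the Bercovici--Pata bijection \cite{BP} from classically to freely infinitely divisible laws.

\begin{corollary}\label{cor:BP}
\begin{enumerate}
\item Let $\mathfrak m$ be infinitely divisible and let $A_\ell$ be as in Proposition \ref{prop:ACF}. For every $\ell$, the bound \eqref{eq:upper} holds for the distance between the empirical root measure of $A_\ell$ and $\mathcal D_\ell\Lambda(\mathfrak m)^{\boxplus1/\ell}$.
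\item Let $N=n\ell$, where the integers $n$ and $\ell$ tend to infinity at arbitrary rates, and let $\mu$ vary with them. Then $\mathcal D_n\mu_{\ell,N}$ converges weakly in probability to a deterministic probability measure if and only if $\mu^{*n}$ converges weakly to a probability measure $\mathfrak m$. The limit is then $\Lambda(\mathfrak m)$.
\end{enumerate}
\end{corollary}

\subsection{Random shifts and the Gaussian domain}
Call a sequence of pairs $(\ell,N)$ \emph{sublinear} if $\ell\to\infty$ and $\ell/N\to0$.

\begin{theorem}\label{thm:gauss}
For a fixed non-degenerate probability measure $\mu$ on $\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is in the domain of attraction of the Gaussian distribution.
\item[(b)] Along every sublinear sequence, $\sqrt\ell\,\dK(\mu_{\ell,N},\mu^{(t)})\Rightarrow|Z|/\pi$.
\item[(c)] Along every sublinear sequence, there are real random variables $B=B_{\ell,N}$ and deterministic probability measures $\rho=\rho_{\ell,N}$ such that
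\[
\sqrt\ell\,\dK(\mu_{\ell,N}*\delta_{-B},\rho)\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

Thus the gain from centering seen in Proposition \ref{prop:ACF}(1) persists for growing $\ell$ on the whole Gaussian domain, including laws of infinite variance. For every other non-degenerate law it fails along some sublinear sequence, however the shift is chosen.

\section{Deterministic lemmas}

Assume $\ell<N$. For $z\in\CC$ and $\omega\in\CC^+$, put
\[
u_{z,\omega}(y)=\frac{y-z}{\omega-y}=\frac{\omega-z}{\omega-y}-1,\qquad
\Phi_\zeta(z,\omega)=\ell+\int u_{z,\omega}\,\dd\zeta=(\omega-z)G_\zeta(\omega)-k .
\]
Integrating the identity $(\omega-z)u_{z,\omega}-(\omega'-z)u_{z,\omega'}=(\omega'-\omega)u_{z,\omega}u_{z,\omega'}$ gives
\begin{equation}\label{eq:two}
(\omega-z)\Phi_\zeta(z,\omega)-(\omega'-z)\Phi_\zeta(z,\omega')=(\omega-\omega')\Big(\ell-\int u_{z,\omega}u_{z,\omega'}\,\dd\zeta\Big).
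\end{equation}
When $\Im\omega>\Im z$, we also put
\[
h_\zeta(z,\omega)=\int\theta_\omega\,\dd\zeta-k\arg(\omega-z),\qquad
\psi_{z,\omega}=\theta_\omega-\arg(\omega-z)=-\arg(1+u_{z,\omega}).
\]
The function $h_\zeta$ is the imaginary part of a holomorphic function whose derivatives in $z$ and $\omega$ are, respectively,
\begin{equation}\label{eq:grad}
\frac{k}{\omega-z}\qquad\text{and}\qquad\frac{\Phi_\zeta(z,\omega)}{\omega-z}.
\end{equation}
We have $|\psi_{z,\omega}|<\pi$ everywhere, and $|\psi_{z,\omega}|\le\arcsin|u_{z,\omega}|$ wherever $|u_{z,\omega}|\le1$. Since $\xi$ has total mass zero, $\int\theta_\omega\,\dd\xi=\int\psi_{z,\omega}\,\dd\xi$.

\begin{lemma}\label{lem:saddle}
Suppose $\Phi_\zeta(z,\omega)=0$. Then
\begin{equation}\label{eq:L2}
\int|u_{z,\omega}|^2\,\dd\zeta=\ell-k\,\frac{\Im z}{\Im\omega}.
\end{equation}
If also $z\in\CC^+$, then $\omega=\omega_\zeta(z)$ and $\ell H_{\zeta^{(t)}}(z)=h_\zeta(z,\omega)$.
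\end{lemma}

\begin{proof}
The function $w=1+u_{z,\omega}$ has $\int w\,\dd\zeta=k$ and
\[
\int|w|^2\,\dd\zeta=-|\omega-z|^2\,\frac{\Im G_\zeta(\omega)}{\Im\omega}=k\,\frac{\Im(\omega-z)}{\Im\omega}.
\]
Expanding $|w-1|^2$ gives \eqref{eq:L2}. Now let $z\in\CC^+$. For two solutions $\omega,\omega'$, the Cauchy--Schwarz inequality and \eqref{eq:L2} give $|\int u_{z,\omega}u_{z,\omega'}\,\dd\zeta|<\ell$. Hence $\omega=\omega'$ by \eqref{eq:two}, and the solution is $\omega_\zeta(z)$.

By \eqref{eq:grad} and Lemma \ref{lem:sub}, both $\ell H_{\zeta^{(t)}}(z)$ and $h_\zeta(z,\omega_\zeta(z))$ are imaginary parts of primitives of $k/(\omega_\zeta(z)-z)$. As $z\to\infty$ along the imaginary axis, $\omega_\zeta(z)-z\sim kz/\ell$, so both tend to $\ell\pi/2$. They are therefore equal.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $z\in\CC^+$ and $b\in\R$. For $\lambda\in[0,1]$, put $\zeta_\lambda=\eta+\lambda\xi$, $z_\lambda=z+\lambda b$ and $\omega_\lambda=\omega_{\zeta_\lambda}(z_\lambda)$. Then $\omega_\lambda$ is smooth in $\lambda$, and
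\[
\ell H_{\heta^{(t)}}(z+b)-\ell H_{\mu^{(t)}}(z)=\int_0^1\left(\int\theta_{\omega_\lambda}\,\dd\xi+\Im\frac{kb}{\omega_\lambda-z_\lambda}\right)\dd\lambda .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:two}, the $\omega$-derivative of $(\omega-z)\Phi_\zeta(z,\omega)$ is $\ell-\int u_{z,\omega}^2\,\dd\zeta$. At a solution this is nonzero by \eqref{eq:L2}. Smoothness follows from the implicit function theorem and uniqueness. Now differentiate $h_{\zeta_\lambda}(z_\lambda,\omega_\lambda)$ in $\lambda$. By \eqref{eq:grad}, the motion of $\omega_\lambda$ contributes nothing.
\end{proof}

The last lemma lets us replace $\mu_{\ell,N}$ by $\heta^{(t)}$. It is only a tool here, and we include a proof for completeness. Steepest descent through the saddle given by free probability is used asymptotically in \cite{CJ}. Contours on which a Laurent polynomial is real appear in \cite{SS}.

\begin{lemma}\label{lem:count}
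For every realization of the roots, $\dK(\mu_{\ell,N},\heta^{(t)})\le1/\ell$.
\end{lemma}

\begin{proof}
The measure $\heta^{(t)}$ is the law of a compression by a free projection of trace $t$ \cite{NS}. It is thus supported in the convex hull of the roots, and by the min-max principle $\ell\heta^{(t)}((x,\infty))$ lies between $\heta((x,\infty))-k$ and $\heta((x,\infty))$. By Rolle's theorem, so does $\ell\mu_{\ell,N}((x,\infty))$. This settles $k=1$, so let $k\ge2$. Both measures depend weakly continuously on the roots, and $\dK$ is lower semicontinuous. We may therefore assume that the $X_j$ are distinct.

Fix $x\in\R$, and let $\omega_0$ be a limit point of $\omega=\omega_{\heta}(z)$ in the Riemann sphere as $z=x+i\eps\to x$. The numbers $u_j=u_{z,\omega}(X_j)$ satisfy $\sum u_j=-\ell$ and $\sum|u_j|^2\le\ell$. This excludes $\omega_0=\infty$, where all $u_j\to0$. It excludes $\omega_0=x$, where at least $N-1>\ell$ of the $u_j$ tend to $-1$. It also excludes $\omega_0=X_j\neq x$, where $u_j\to\infty$. In particular $G_{\heta^{(t)}}(x+i\eps)$ stays bounded, so $\heta^{(t)}$ has no atoms.

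We can thus choose $x_0>x_1>\dots>x_\ell$ with $\ell\heta^{(t)}((x_m,\infty))=m$. It suffices to prove
\begin{equation}\label{eq:sign}
(-1)^mp_N^{(k)}(x_m)>0,
\end{equation}
for then each interval $(x_{m+1},x_m)$ contains exactly one root of $p_N^{(k)}$.

Translate so that $x_m=0$, and take $\omega_0$ as above for $x=0$. The function $R(\omega)=p_N(\omega)/\omega^k$ has poles at $0$ and $\infty$. Passing to the limit in Lemma \ref{lem:saddle}, with $w_j=\omega_0/(\omega_0-X_j)$, we get
\[
(-1)^mR(\omega_0)>0,\qquad\sum w_j=k,\qquad\sum|w_j|^2\le k .
\]
The second relation says $R'(\omega_0)=0$. We claim that
\begin{equation}\label{eq:mono}
\Im\frac{\omega R'(\omega)}{R(\omega)}\ne0\qquad\text{if }\omega\in\CC^+\text{ and }|R(\omega)|<|R(\omega_0)|.
\end{equation}
Let $M(r)=\max_{|\omega|=r}|R(\omega)|$ and $r_0=|\omega_0|$. For real $\phi$,
\[
\frac{p_N(e^{i\phi}\omega_0)}{p_N(\omega_0)}=\prod_j\big(1+(e^{i\phi}-1)w_j\big),\qquad\sum_j\big|1+(e^{i\phi}-1)w_j\big|^2\le N .
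\]
So $M(r_0)=|R(\omega_0)|$ by the AM--GM inequality. By the three circles theorem $\log M$ is convex in $\log r$, and
\[
\log M(r)\ge\log|R(r\omega_0/r_0)|=\log M(r_0)+O((r-r_0)^2).
\]
Hence $r_0$ minimizes $M$. Next,
\[
\log|R(re^{i\phi})|=\tfrac12\sum_j\log(r^2+X_j^2-2rX_j\cos\phi)-k\log r
\]
is concave in $\cos\phi$, and its $\phi$-derivative is $-\Im(\omega R'/R)$. If this derivative vanishes at $\omega\in\CC^+$, then $|R(\omega)|=M(|\omega|)\ge|R(\omega_0)|$. This proves \eqref{eq:mono}.

By a \emph{descent arc} we mean a lift under $R$ of the segment from $R(\omega_0)$ to $0$ that starts at $\omega_0$, enters $\CC^+$, and is stopped when it next meets $\R$. It does meet $\R$, because the zeros of $R$ are real, and it avoids the poles. By \eqref{eq:mono}, $\arg\omega$ is strictly monotone along it.

The second derivative of $\log R$ with respect to $\log\omega$ at $\omega_0$ is $D=k-\sum w_j^2$, and $\Re D\ge2\sum(\Im w_j)^2$. If $\omega_0\in\CC^+$, then $\Re D>0$. Two descent arcs then leave $\omega_0$ in opposite, non-radial directions, so $\arg\omega$ decreases to $0$ along one and increases to $\pi$ along the other. If $\omega_0$ is real, then $D\ge0$. For $D>0$, a descent arc leaves vertically. For $D=0$, there are at least three equally spaced descent directions, and one of them points into $\CC^+$. By monotonicity of $\arg\omega$, the arc ends on the half-line opposite to $\omega_0$.

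In all cases we obtain a path $\gamma$ from $(0,\infty)$ to $(-\infty,0)$ along which $\arg\omega$ increases and $(-1)^mR>0$, except possibly at the endpoints. Cauchy's formula on $\gamma\cup\bar\gamma$ gives
\[
\frac{p_N^{(k)}(0)}{k!}=\frac1\pi\Im\int_\gamma R(\omega)\frac{\dd\omega}{\omega}=\frac1\pi\int_\gamma R(\omega)\,\dd\arg\omega ,
\]
and \eqref{eq:sign} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

By \eqref{eq:dK}, it is enough to find one point $z$ at which $H_{\mu_{\ell,N}}(z)$ fluctuates. We choose $z$ far enough from $\R$ that this quantity is close to a sum of iid terms, uniformly in $\mu$, and near enough to $\R$ that almost no variance is lost. The parameter $\delta$ below controls this balance.

\begin{lemma}\label{lem:lin}
Let $\ell\le N/2$, $\ell^{-1/8}\le\delta\le1/2$ and $\tau=(1-\delta)t$. Suppose that $x_0\in\R$ and $r>0$ are such that $\vartheta=\arctan((X-x_0)/r)$ satisfies
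\begin{equation}\label{eq:bary}
\E e^{2i\vartheta}=1-2\tau .
\end{equation}
Then $\sigma:=\sqrt{\var\vartheta}\ge\arcsin\sqrt\tau$, and for all deterministic $\rho$ and $s\ge0$,
\[
\P\Big(\pi\ell\,\dK(\mu_{\ell,N},\rho)\le s\sigma\sqrt N\Big)\le\P(|Z|\le s)+C\ell^{-1/8}.
\]
\end{lemma}

\begin{proof}
For every real $a$, \eqref{eq:bary} gives
\begin{equation}\label{eq:sin}
\E\sin^2(\vartheta-a)=\tfrac12\big(1-(1-2\tau)\cos2a\big)\ge\tau .
\end{equation}
The function $\chi(x)=\sin^2\min(\sqrt x,\pi/2)$ is concave on $[0,\infty)$, and $\sin^2x\le\chi(x^2)$. Taking $a=\E\vartheta$, Jensen's inequality gives $\tau\le\chi(\sigma^2)$. This is the first claim, and it implies $\sigma^2N\ge\ell/2$.

For the second claim we may assume that $\ell$ is large and, after an affine change of variable, that $x_0=0$ and $r=1$. Then $\theta_i(y)=\pi/2+\arctan y$, and \eqref{eq:bary} reads $G_\eta(i)=-iN(1-\tau)$. Hence $\Phi_\eta(z,i)=0$ for
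\[
z=\frac{i\delta t}{1-\tau}.
\]
This point has $\Im z\le1/2$ and $k\Im z\ge\delta\ell/2$. So $u=u_{z,i}$ satisfies $|u|\le1$ and, by \eqref{eq:L2}, $\int|u|^2\,\dd\eta\le(1-\delta/2)\ell$.

Let $W=\int u\,\dd\xi=\Phi_{\heta}(z,i)$. Both $W$ and $\int|u|^2\,\dd\xi$ have mean zero and variance at most $\ell$. By Chebyshev's inequality, outside an event of probability $C\ell^{-1/8}$,
\begin{equation}\label{eq:good}
|W|\le\ell^{9/16},\qquad\int|u|^2\,\dd\heta\le(1-\delta/4)\ell .
\end{equation}
Assume \eqref{eq:good}, and let $\hat\omega=\omega_{\heta}(z)$. By Cauchy--Schwarz and \eqref{eq:L2}, $|\int u\,u_{z,\hat\omega}\,\dd\heta|\le(1-\delta/8)\ell$. Applying \eqref{eq:two} to $i$ and $\hat\omega$ then gives
\[
|\hat\omega-i|\le\frac{8|W|}{\delta\ell}\le8\ell^{-5/16}\le\frac14 .
\]
For $\omega$ on the segment from $i$ to $\hat\omega$, we have $\Im(\omega-z)\ge1/4$ and $|u_{z,\omega}|\le2|u|$. A second use of \eqref{eq:two} yields
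\[
|(\omega-z)\Phi_{\heta}(z,\omega)|\le|W|+3\ell|\omega-i|\le25|W|/\delta .
\]
Integrating \eqref{eq:grad} along the segment, we find
\[
|h_{\heta}(z,\hat\omega)-h_{\heta}(z,i)|\le\frac{C|W|^2}{\delta^2\ell}\le C\ell^{3/8}.
\]
Since $h_{\heta}(z,i)=\ell\pi/2+\sum_j\arctan X_j$, Lemmas \ref{lem:saddle} and \ref{lem:count} give
\[
\Big|\ell H_{\mu_{\ell,N}}(z)-\frac{\ell\pi}2-\sum_{j=1}^N\arctan X_j\Big|\le C\ell^{3/8}.
\]
If moreover $\pi\ell\,\dK(\mu_{\ell,N},\rho)\le s\sigma\sqrt N$, then by \eqref{eq:dK} the sum lies in a deterministic interval of half-length $(s+C\ell^{-1/8})\sigma\sqrt N$. Its terms are bounded and its variance is $\sigma^2N\ge\ell/2$. By the Berry--Esseen theorem, this has probability at most $\P(|Z|\le s+C\ell^{-1/8})+C\ell^{-1/2}$.
\end{proof}

A solution $(x_0,r)$ of \eqref{eq:bary} is a Student location and scale estimator in the sense of \cite{KT}, or equivalently a conformal barycenter \cite{DE}. We give the short existence argument in the next proof.

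\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\delta:=\ell^{-1/8}\le1/2$. Put $\tau=(1-\delta)t$ and
\[
J(\omega)=\int\log\frac{|\omega-y|}{|i-y|}\,\dd\mu(y)-(1-\tau)\log\Im\omega,\qquad\omega\in\CC^+ .
\]
By the assumption on atoms, each $x\in\R$ has a bounded neighborhood $I$ with $\mu(I)<1-\tau$. Therefore, as $\omega\to x$,
\[
J(\omega)\ge(\mu(I)-1+\tau)\log\Im\omega-O(1)\to\infty .
\]
For $\omega\to\infty$, take a bounded interval $I$ with $\mu(I)=1-\eps$ and $\eps<\tau$. The integrand is at least $\log|\omega|-O(1)$ on $I$, and at least $\log(\Im\omega/|\omega|)-O(1)$ everywhere. Thus $J(\omega)\ge(\tau-\eps)\log|\omega|-O(1)\to\infty$.

So $J$ has a minimizer $x_0+ir$. The vanishing of its gradient says that $\E\sin2\vartheta=0$ and $\E\cos^2\vartheta=1-\tau$, which is \eqref{eq:bary}. Since $\arcsin\sqrt x$ is concave on $[0,1/2]$, Lemma \ref{lem:lin} gives $\sigma\ge(1-\delta)\arcsin\sqrt t$. The event in \eqref{eq:lower} therefore implies $\pi\ell\,\dK(\mu_{\ell,N},\rho)\le s\sigma\sqrt N/(1-\delta)$. Now \eqref{eq:lower} follows from Lemma \ref{lem:lin} and the bound $\P(|Z|\le s/(1-\delta))\le\P(|Z|\le s)+C\delta$.

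Next let $\mu=\frac12(\delta_{-1}+\delta_1)$ and $S=\sum X_j$, so that $\xi=\frac S2(\delta_1-\delta_{-1})$. Put $t'=\ell/(N-|S|)$. Then $t'/t\to1$ in probability, and we may assume $t'<1/2$. Use Lemma \ref{lem:interp} with $b=0$. Each $\zeta_\lambda$ gives mass at least $(N-|S|)/2$ to both points $\pm1$. By \eqref{eq:L2}, the function $u=u_{z,\omega_\lambda}$ therefore satisfies $|u(1)|^2+|u(-1)|^2\le2t'$. The angles $\alpha_\pm=\arcsin|u(\pm1)|$ then obey
\[
\cos(\alpha_++\alpha_-)\cos(\alpha_+-\alpha_-)=1-|u(1)|^2-|u(-1)|^2\ge1-2t'>0 .
\]
Hence $\alpha_++\alpha_-\le\arccos(1-2t')=2\arcsin\sqrt{t'}$. Since $|\psi_{z,\omega_\lambda}(\pm1)|\le\alpha_\pm$, Lemmas \ref{lem:interp} and \ref{lem:count} give
\[
\pi\ell\,\dK(\mu_{\ell,N},\mu^{(t)})\le|S|\arcsin\sqrt{t'}+\pi .
\]
Thus $\sqrt\ell\,\dK(\mu_{\ell,N},\mu^{(t)})$ is bounded by a variable that converges in distribution to $c(t_0)|Z|$. Together with \eqref{eq:lower}, this proves \eqref{eq:rad}.
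\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Translate so that $0$ is a median of $\mu$. For $L\ge1$, let
\[
v_{z,\omega}=\min(1,|u_{z,\omega}|),\qquad
\mathcal W_L=\Big\{(z,\omega):\ \Im\omega>\Im z>0,\ \int v_{z,\omega}^2\,\dd\eta\le L\Big\}.
\]
The next lemma says that the supremum of these functions over $\mathcal W_L$ obeys the same $L^2$ bound as each of them, up to a constant. This is why no logarithm of $N/\ell$ appears in Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:env}
We have $\int\sup_{\mathcal W_L}v_{z,\omega}^2\,\dd\eta\le CL$. If $L\le N/8$, then every $(z,\omega)\in\mathcal W_L$ satisfies
\begin{equation}\label{eq:scale}
|z|\le\sqrt{2L/N}\,|\omega|,\qquad\int\min\big(1,y^2/|\omega|^2\big)\,\dd\eta(y)\le96L .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is trivial for $L>N/8$, so let $\eps_0=\sqrt{2L/N}\le1/2$ and $(z,\omega)\in\mathcal W_L$. For $\eps_0<\eps<1$, the set $\{y\in\R:|y-z|\le\eps|y-\omega|\}$ is an interval. By Markov's inequality it has $\mu$-measure greater than $1/2$, so it contains the median $0$. Thus $|z|\le\eps_0|\omega|$.

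Put $e_\omega(y)=\min(1,|y|/|\omega|)$. We have
\[
u_{z,\omega}(y)=-\frac z\omega+\Big(1-\frac z\omega\Big)\frac{y}{\omega-y},\qquad
\frac12e_\omega(y)\le\min\Big(1,\Big|\frac y{\omega-y}\Big|\Big)\le2e_\omega(y).
\]
It follows that $e_\omega\le4(v_{z,\omega}+\eps_0)$ and $v_{z,\omega}\le\eps_0+3e_\omega$. The first inequality gives $\int e_\omega^2\,\dd\eta\le96L$. Since $e_\omega$ is monotone in $|\omega|$, monotone convergence gives the same bound for $\sup_{\mathcal W_L}e_\omega$. The second inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1$ with the following property. Let $\ell<N$, $s\ge0$ and $\sqrt L=\sqrt\ell+C_1(1+s)$. With probability at least $1-2e^{-s^2/2}$, we have $(z,\omega_{\zeta_\lambda}(z))\in\mathcal W_L$ for all $z\in\CC^+$ and $\lambda\in[0,1]$, and
\[
\frac1\pi\sup_{\mathcal W_L}\Big|\int\theta_\omega\,\dd\xi\Big|\le s\sqrt\ell+C(\sqrt\ell+s^2).
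\]
\end{lemma}

\begin{proof}
Consider the two families $\psi_{z,\omega}/\pi$ and $v_{z,\omega}^2$, indexed by $\mathcal W_L$. Each member is bounded in modulus by $v_{z,\omega}$ and takes values in an interval of length one. By Lemmas \ref{lem:emp} and \ref{lem:env}, with probability at least $1-2e^{-s^2/2}$ both families satisfy
\begin{equation}\label{eq:sup}
\sup_f\Big|\int f\,\dd\xi\Big|\le s\sqrt L+C_0(\sqrt L+s^2),
\end{equation}
where $C_0$ is absolute and the same for all $L\ge1$. Take $C_1=1+C_0$. The first family then gives the stated estimate.

Since $s\le\sqrt L$, the right side of \eqref{eq:sup} is at most $C_1(1+s)\sqrt L<L-\ell$. Fix $z$, and write $v_\lambda=v_{z,\omega_{\zeta_\lambda}(z)}$. The integral $\int v_\lambda^2\,\dd\eta$ is continuous in $\lambda$, and by \eqref{eq:L2} it is at most $\ell$ at $\lambda=0$. If it were equal to $L$ for some $\lambda$, then \eqref{eq:L2} and \eqref{eq:sup} would give
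\[
\ell\ge\int v_\lambda^2\,\dd\zeta_\lambda=L+\lambda\int v_\lambda^2\,\dd\xi>\ell .
\]
So it stays below $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The case $\ell=N$ follows from \cite{Mas}. Let $\ell<N$. On the event of Lemma \ref{lem:local}, Lemma \ref{lem:interp} with $b=0$ and \eqref{eq:dK} give
\[
\ell\,\dK(\heta^{(t)},\mu^{(t)})\le s\sqrt\ell+C(\sqrt\ell+s^2).
\]
Lemma \ref{lem:count} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BP}]
By \cite[Theorem 3.4]{BP}, as $n\to\infty$ with $\mu$ varying, $\mu^{\boxplus n}$ converges weakly to a probability measure if and only if $\mu^{*n}$ does, and the limits correspond under $\Lambda$. For $N=n\ell$ we have $\mathcal D_n\mu^{(t)}=\mu^{\boxplus n}$, and $\dK$ is invariant under dilations. Part (2) thus follows from Theorem \ref{thm:upper}.

For (1), fix $\ell$, take $\mu=\mathfrak m^{*1/N}$ and let $n\to\infty$. Then $\mathcal D_N\mu^{(t)}\to\mathcal D_\ell\Lambda(\mathfrak m)^{\boxplus1/\ell}$. By Proposition \ref{prop:ACF}, $\mathcal D_N\mu_{\ell,N}$ converges in distribution to the root measure of $A_\ell$. Since $\dK$ is lower semicontinuous, the portmanteau theorem carries \eqref{eq:upper} to the limit.
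\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}

We keep $0$ as a median of $\mu$, and set
\[
Q(r)=\E\min(1,X^2/r^2),\qquad V(r)=\var(X1_{|X|\le r}).
\]
By L\'evy's criterion \cite[Section XVII.5]{Fel}, (a) is equivalent to $\P(|X|>r)=o(Q(r))$ as $r\to\infty$. In that case $\E|X|<\infty$, the functions $V(r)$ and $r^2Q(r)$ are slowly varying and of the same order, and
\begin{equation}\label{eq:fourth}
\E\min(1,X^4/r^4)=o(Q(r)).
\end{equation}
For \eqref{eq:fourth}, bound the left side by $\eps^2Q(r)+\P(|X|>\eps r)$ and let $\eps\to0$.

\begin{proof}[Proof that (a) implies (b) and (c)]
Fix a sublinear sequence. Choose $r\to\infty$ with $NV(r)/r^2\sim\ell$, and put $T=\int y1_{|y|\le r}\,\dd\xi(y)$. By Lindeberg's theorem, $T/(r\sqrt\ell)\Rightarrow Z$. Apply Lemma \ref{lem:local} with $s=\ell^{1/4}$. Then $L\sim\ell$, and with probability tending to one all pairs $(z_\lambda,\omega_\lambda)$ of Lemma \ref{lem:interp} lie in $\mathcal W_L$, for every $z$ and $b$.

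We claim that, uniformly on $\mathcal W_L$,
\begin{equation}\label{eq:far}
|z|=o(|\omega|),\qquad|\omega|\ge(1-o(1))r .
\end{equation}
The first statement follows from \eqref{eq:scale}. So does $Q(|\omega|)\le(96+o(1))Q(r)$. As $Q$ is non-increasing and $Q(r/10)\sim100Q(r)$, we eventually have $|\omega|\ge r/10$. Fix $\eps\in(0,1/3)$. For $|y|\le\eps r/10$ we then have
\[
1\ge|u_{z,\omega}(y)|\ge\frac{|y-z|}{(1+\eps)|\omega|}.
\]
Since $\E|X|<\infty$, the minimum over $z\in\CC$ of $\E[|X-z|^2;|X|\le\eps r/10]$ is $V(\eps r/10)-o(1)\sim V(r)$. Therefore
\[
L\ge(1-o(1))\frac{NV(r)}{(1+\eps)^2|\omega|^2}.
\]
Letting $\eps\to0$ proves \eqref{eq:far}.

Now write
\[
\theta_\omega(y)-\theta_\omega(0)=\arg(1-y/\omega)=-y1_{|y|\le r}\Im(1/\omega)+f_{\omega,r}(y).
\]
By \eqref{eq:far} and Taylor's theorem, $|f_{\omega,r}(y)|\le C\min(1,y^2/r^2)$ on $\mathcal W_L$. By \eqref{eq:fourth}, this envelope has norm $o(\sqrt\ell)$ in $L^2(\eta)$. Lemma \ref{lem:emp} gives
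\begin{equation}\label{eq:rankone}
\sup_{\mathcal W_L}\Big|\int\theta_\omega\,\dd\xi+T\,\Im\frac1\omega\Big|=o_\P(\sqrt\ell).
\end{equation}
Lemma \ref{lem:interp} with $b=0$ and Lemma \ref{lem:count} now yield
\[
\pi\ell\,\dK(\mu_{\ell,N},\mu^{(t)})\le|T|/r+o_\P(\sqrt\ell).
\]
Together with Theorem \ref{thm:lower}, this proves (b).

With $b=T/k$, the integrand in Lemma \ref{lem:interp} is, by \eqref{eq:rankone} and \eqref{eq:far},
\[
T\,\Im\Big(\frac1{\omega_\lambda-z_\lambda}-\frac1{\omega_\lambda}\Big)+o_\P(\sqrt\ell)=o_\P(\sqrt\ell),
\]
uniformly in $z$ and $\lambda$. So (c) holds with $B=T/k$ and $\rho=\mu^{(t)}$.
\end{proof}

For the converses, suppose that (a) fails. Then there are $c_0>0$ and $r_n\to\infty$ with $\P(|X|>r_n)\ge c_0Q(r_n)$. Since $\dK$ is invariant under dilations, at step $n$ we may replace $X$ by $X/r_n$. We do so and suppress $n$ from the notation. Thus
\begin{equation}\label{eq:heavy}
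0<q:=\E\min(1,X^2)\to0,\qquad\P(|X|>1)\ge c_0q .
\end{equation}
In both proofs we take $\ell=n$ and choose $N$.

\begin{proof}[Proof that (b) fails]
Since $X\to0$ in probability, the intermediate value theorem gives $x_0\to0$ such that $\vartheta=\arctan(X-x_0)$ has $\E\sin2\vartheta=0$. Then \eqref{eq:bary} holds with $\tau=\E\sin^2\vartheta$, which is positive and tends to $0$. Taking $a=\arctan(-x_0)$ in \eqref{eq:sin} shows that $\tau\le q$.

Now take $a=\E\vartheta$, which tends to $0$. Eventually $|\vartheta-a|\ge1/2$ on $\{|X|>1\}$, and there $(\vartheta-a)^2-\sin^2(\vartheta-a)\ge1/50$. By \eqref{eq:sin} and \eqref{eq:heavy},
\[
\var\vartheta\ge\tau+c_0q/50\ge(1+c_0/50)\tau .
\]
Let $N=\lfloor(1-\ell^{-1/8})\ell/\tau\rfloor$. This sequence is sublinear, and $\delta=1-\tau/t$ satisfies $\delta\ge\ell^{-1/8}$ and $\delta\to0$. Lemma \ref{lem:lin} gives
\[
\limsup\P\big(\pi\sqrt\ell\,\dK(\mu_{\ell,N},\mu^{(t)})\le1\big)\le\P\big(|Z|\le(1+c_0/50)^{-1/2}\big)<\P(|Z|\le1).
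\]
This is incompatible with (b).
\end{proof}

\begin{proof}[Proof that (c) fails]
We locate two points at which $G_{\heta^{(t)}}$ takes prescribed values. Their difference is unaffected by shifts, and we show that it still fluctuates.

Let $N=\lfloor\ell/(Mq)\rfloor$, where $M$ is a large absolute constant. This sequence is sublinear, and $Nq\sim\ell/M$. We work on the event $\int\min(1,y^2)\,\dd\heta\le2Nq$, whose probability tends to one by Chebyshev's inequality. For $\zeta\in\{\eta,\heta\}$ we then have $G_\zeta(\omega)/N\to1/\omega$ locally uniformly on $\CC^+$. By Hurwitz's theorem, for $a\in\{i,2i\}$ the equation $G_\zeta(\omega)=k/a$ eventually has a unique solution $\omega_\zeta^a$ within $1/2$ of $a$, and $\omega_\zeta^a\to a$.

Put $z^a=\omega^a_{\heta}-a$, so that $\Phi_{\heta}(z^a,\omega^a_{\heta})=0$. The corresponding function $u$ has mean $-t$ under $\heta/N$, and $|u(y)-u(0)|\le C\min(1,|y|)$. Hence
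\[
\int|u|^2\,\dd\heta\le t\ell+\int|u-u(0)|^2\,\dd\heta\le(t+C/M)\ell .
\]
For $M$ large, \eqref{eq:L2} shows that eventually $\Im z^a\ge\frac34|a|\ell/k$. By Lemmas \ref{lem:saddle} and \ref{lem:sub}, $G_{\heta^{(t)}}(z^a)=k/(\ell a)$.

Suppose (c) holds along this sequence, and let $F=1/G_\rho$. Integration by parts gives $|G_\rho(z)-G_{\rho'}(z)|\le\pi\dK(\rho,\rho')/\Im z$. Combining this with Lemma \ref{lem:count}, we get
\begin{equation}\label{eq:F}
F(z^a-B)=\frac{\ell a}{k}+o_\P\big(\sqrt\ell/N\big).
\end{equation}
So with probability tending to one, $z^a-B$ lies in
\[
\mathcal U=\{z\in\CC^+:\Im F(z)\le\tfrac32\Im z\}.
\]
The Nevanlinna representation of $F$ provides a positive measure $\varsigma$ with
\[
\frac{F(z)-F(z')}{z-z'}=1+\int\frac{\dd\varsigma(y)}{(y-z)(y-z')},\qquad
\int\frac{\dd\varsigma(y)}{|y-z|^2}=\frac{\Im F(z)}{\Im z}-1 .
\]
By Cauchy--Schwarz, $|F(z)-F(z')|\ge\frac12|z-z'|$ for $z,z'\in\mathcal U$. Take an independent copy of the sample and of $B$. By \eqref{eq:F}, the two copies of $z^a-B$ differ by $o_\P(\sqrt\ell/N)$. Subtracting the cases $a=2i$ and $a=i$ removes $B$. Thus $\Delta=N(\omega^{2i}_{\heta}-\omega^i_{\heta})$ and its copy $\Delta'$ satisfy
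\begin{equation}\label{eq:Delta}
\Delta-\Delta'=o_\P(\sqrt\ell).
\end{equation}

On the other hand,
\[
G_{\heta}(\omega^a_{\heta})-G_{\heta}(\omega^a_\eta)=-G_\xi(\omega^a_\eta),
\]
and the left side equals $-(1+o(1))Na^{-2}(\omega^a_{\heta}-\omega^a_\eta)$. Subtracting from each integrand its value at $y=0$, we see that $G_\xi(a)$ has variance $O(Nq)=O(\ell)$, and that $G_\xi(\omega^a_\eta)-G_\xi(a)$ has variance $O(|\omega_\eta^a-a|^2\ell)=o(\ell)$. Both have mean zero. Hence
\[
N(\omega^a_{\heta}-\omega^a_\eta)=a^2G_\xi(a)+o_\P(\sqrt\ell).
\]
Using $a^2/(a-y)=a+y+y^2/(a-y)$, we obtain
\[
\Delta-\Delta'=\sum_{j=1}^N\big(g(X_j)-g(X_j')\big)+o_\P(\sqrt\ell),\qquad g(y)=\frac{-iy^2}{(2i-y)(i-y)}.
\]
Here $|g(y)|\le\min(1,y^2)$, and $|g(y)|^2\ge1/10$ for $|y|\ge1$. By \eqref{eq:heavy},
\[
N\var g(X)\ge N(c_0q/10-q^2)\sim\frac{c_0\ell}{10M}.
\]
So the real or the imaginary part of the last sum has bounded terms and variance at least a constant times $\ell$. By the Berry--Esseen theorem, the sum is not $o_\P(\sqrt\ell)$. This contradicts \eqref{eq:Delta} and completes the proof of Theorem \ref{thm:gauss}.
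\end{proof}

\end{document}
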